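# The memory cost of order-invariant meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superposterior of Blomstedt et al. combines the posteriors of $J$ related studies. It is invariant to their order, and under regularity conditions it concentrates as $J$ grows. We ask how much memory a deterministic sequential rule needs in order to have both properties. We consider effects in $K$ categories of comparable probability, and correctly specified studies of unknown design, each conclusive with probability at least one half. An order-dependent rule attains the optimal error $O(\sqrt{K/J})$ with $O(K\log J)$ bits. In contrast, when $\log J\ll K\le J^{o(1)}$, an exactly order-invariant rule needs $J^{1-o(1)}$ bits to guarantee any polynomial rate, and this exponent is sharp. When $K=\lfloor J^\delta\rfloor$ and $0<\delta<\beta<1$, no such rule with $J^\beta$ bits is even uniformly consistent. The lower bounds hold for i.i.d. studies and assume no smoothness or additivity of the rule.

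## 1 Introduction

A meta-analysis is often revised each time a new study appears. If the local effects $\theta_j$ are observed and come from an exponential family $p(\cdot|\varphi)$, conjugate updating does this well. The result does not depend on the order of the studies, it concentrates at the overall effect $\varphi$, and only a short summary is carried from one revision to the next.

Blomstedt et al. (2019) treat studies that report a posterior $\pi_j$ for $\theta_j$. They update a prior $q$ to the *superposterior*

$$q^*(\varphi)\propto q(\varphi)\prod_{j=1}^J\int p(\theta|\varphi)\,\pi_j(d\theta),\tag{1}$$

and they establish its order-invariance and concentration. Their Beta–Bernoulli example already shows that conjugacy is lost, so that (1) accumulates one factor per study.

### 1.1 Problem description and main result

Could a different rule keep both properties and recover a short summary? It would not have to approximate (1). It would only have to ignore the order of the studies and locate $\varphi$.

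We show that this is impossible in the categorical extension of their example. With $K=\lceil\log^2J\rceil$ categories, the best worst-case errors of deterministic rules are as follows.

| Rules | Memory in bits | Error |
|---|---|---|
| order-dependent | $O(\log^3J)$ | $J^{-1/2+o(1)}$ |
| order-invariant | $J^\beta$, any fixed $0<\beta<1$ | $J^{-\Theta(1/\log\log J)}$ |
| order-invariant | $J^{1+o(1)}$ | $J^{-1/2+o(1)}$ |

Thus a polynomial rate costs an order-invariant rule almost as much as an archive of all the reports.

### 1.2 An illustrative example

Let the effects be binary, and identify a report with the probability it gives to the first category. Suppose that reports equal $1$, $0$ and $1/2$ with frequencies $1/2$, $1/4$ and $1/4$. By criterion (3) below, the first category then has population probability $2/3$.

Now replace the reports $1/2$ by an even mixture of $1/4$ and $3/4$. The population probability becomes about $0.655$. However, the average report and the frequencies of both conclusive reports are unchanged, so a rule using only these three averages cannot see the change in their limits.

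Storing one more moment would repair this example. We show that with sufficiently many categories, every order-invariant rule with $J^\beta$ bits overlooks some change of this kind.

### 1.3 Further discussion of the setting

Order-invariance is meant exactly, as it holds for (1), and updates are deterministic. These restrictions matter. A random subsample of the reports (Vitter, 1985) is order-invariant in distribution and is not covered by our bound.

The bound is a worst-case statement, and the unfavourable design depends on the rule and on $J$. We make no attempt to obtain practical constants.

### 1.4 Summary of contributions

- We prove the near-linear memory bound and determine the order of the best log-error below it, for $\log J\ll K\le J^{o(1)}$.
- We show that $K\asymp\log J$ is the scale at which this obstruction appears.
- We prove a model-free theorem that supplies directions to which a given order-invariant rule is blind.

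### 1.5 Organization of the paper

Section 2 states the results for meta-analysis, and Section 3 states the model-free theorem behind them. Section 4 reviews related work and Section 5 concludes. The main proofs are in the appendices.

## 2 Meta-analysis with limited memory

### 2.1 Studies and their reports

Let $\mathcal P$ be the set of probability vectors on $\{1,\dots,K\}$, with vertices $e_1,\dots,e_K$. The local effects are i.i.d. with $p(\theta|\varphi)=\varphi_\theta$, where

$$\varphi\in\Phi=\{\varphi\in\mathcal P:\ 1/(2K)\le\varphi_\theta\le2/K\text{ for all }\theta\}.$$

Each study reports its exact posterior $\pi\in\mathcal P$ under the uniform prior. A *design* is the prior predictive law $\kappa$ of this report, which is a probability measure on $\mathcal P$ with mean $(1/K,\dots,1/K)$. Every such measure occurs: given $\theta$, let the data be a vector $\pi$ drawn from $K\pi_\theta\,\kappa(d\pi)$. The law of the report under $\varphi$ is

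$$H_{\varphi,\kappa}(d\pi)=K\langle\pi,\varphi\rangle\,\kappa(d\pi).\tag{2}$$

This is the form of model under which Blomstedt et al. study concentration. We call a design *informative* if $K\kappa(\{e_\theta\})\ge1/2$ for all $\theta$. Such a study identifies its effect with probability at least $1/2$, whatever the effect is.

Write $\pi^\varphi_\theta=\pi_\theta\varphi_\theta/\langle\pi,\varphi\rangle$ for the local posterior refined by knowledge of $\varphi$. A law $H$ on $\mathcal P$ equals $H_{\varphi,\kappa}$ for some design if and only if

$$\int\pi^\varphi\,H(d\pi)=\varphi.\tag{3}$$

Indeed, (3) says that $\kappa(d\pi)=H(d\pi)/(K\langle\pi,\varphi\rangle)$ integrates each $\pi_\theta$ to $1/K$. This design is informative if and only if $H(\{e_\theta\})\ge\varphi_\theta/2$ for all $\theta$.

### 2.2 Update rules

A *rule* starts from a fixed state $s_0$, makes deterministic measurable updates $s_j=T_j(s_{j-1},\pi_j)$, and outputs a distribution $\widehat Q$ on $\Phi$ determined by $s_J$. It may depend on $J$ and $K$, and its computation is unrestricted.

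- The rule has *memory $b$* if each $s_j$ takes at most $2^b$ values.
- It is *order-invariant* if permuting $\pi_1,\dots,\pi_J$ never changes $\widehat Q$.
- It *concentrates at radius $\varepsilon$* if $\mathbb E\,\widehat Q(\|\varphi-\varphi_0\|_1\le\varepsilon)\ge2/3$ whenever the reports are independent with laws $H_{\varphi_0,\kappa_j}$, for any $\varphi_0\in\Phi$ and any informative designs $\kappa_j$.

Logarithms are natural unless marked otherwise. For $K>\log J$, put

$$\Lambda=\frac{\log J}{\log(K/\log J)}.$$

### 2.3 Lower and upper bounds

**Theorem 2.1.** *For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Suppose that $J\ge C_\beta$ and $C_\beta\log J\le K\le J^\beta$. For every order-invariant rule with memory $J^\beta$, there are $\psi,\psi'\in\Phi$ and finitely supported informative designs $\kappa,\kappa'$ such that*

1. *$\|\psi-\psi'\|_1>2e^{-C_\beta\Lambda}$, and*
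2. *the laws of the output under $J$ i.i.d. reports from $H_{\psi,\kappa}$ and from $H_{\psi',\kappa'}$ are within $1/J$ in total variation.*

*In particular, the rule does not concentrate at radius $e^{-C_\beta\Lambda}$.*

For comparison, standard constructions give the following upper bounds.

**Proposition 2.2.** *There is a universal constant $C$ such that, for $K\ge2$ and $J\ge CK\log K$:*

*(a) some rule with memory $K\log_2(3J^2)$ concentrates at radius $C\sqrt{K/J}$;*

*(b) some order-invariant rule with memory $JK\log_2(JK+1)$ concentrates at the same radius;*

*(c) for each $k\ge1$, with $D=\binom{K+k-1}{k}$, some order-invariant rule with memory $D\log_2(J^2D+1)$ concentrates at radius $C(\sqrt{K/J}+(3/5)^{k/2})$.*

The radius $\sqrt{K/J}$ is the classical minimax order even when every $\theta_j$ is observed.

**Corollary 2.3.** *Fix $\beta\in(0,1)$ and $\gamma\in(0,1/2)$, and let $J\to\infty$.*

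*(i) Suppose that $K/\log J\to\infty$ and $K=J^{o(1)}$. The least memory of an order-invariant rule concentrating at radius $J^{-\gamma}$ is $J^{1+o(1)}$. The best radius of an order-invariant rule with memory $J^\beta$ is $e^{-\Theta(\Lambda)}$, with constants depending on $\beta$.*

*(ii) If $K=\lfloor J^\delta\rfloor$ with $0<\delta<\beta$, the radius of every order-invariant rule with memory $J^\beta$ is bounded below by a positive constant depending only on $\beta$ and $\delta$.*

*(iii) If $K=o(\log J)$, an order-invariant rule with memory $J^{o(1)}$ concentrates at radius $O(\sqrt{K/J})$.*

*Proof.* In (i) we have $\Lambda\to\infty$ and $\Lambda=o(\log J)$. The first claim follows from Theorem 2.1, applied for every $\beta<1$, and Proposition 2.2(b). For the upper bound in the second claim, use (c) with $k=\lfloor\beta\Lambda/4\rfloor$. Then

$$\log D\le k\log(2eK/k)=(\beta/4+o(1))\log J.$$

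In (ii), $\Lambda\to1/\delta$. For (iii), use (c) with $k=\lceil2\log J\rceil$, for which $\log D\le K\log(e(K+k)/K)=o(\log J)$. ∎

**Remark (Point-valued observations).** If all reports are conclusive, the $K$ category counts determine (1) and occupy $O(K\log J)$ bits. The lower bound is therefore caused by distributional observations.

## 3 Blind directions of order-invariant rules

The next theorem does not use model (2), and the reports may come from any set.

**Theorem 3.1.** *Consider an order-invariant rule with memory $b$, a finite nonempty set $\mathcal X$ of reports, and a report $o\notin\mathcal X$. Let the integers $m\ge\max(1,32b)$, $n\ge16$, $\ell\ge1$ and the number $\rho\in(0,1]$ satisfy $\rho(J-1)\ge2mn\ell$. Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal X$, and put*

$$\bar u=\frac1{2m}\sum_{i=1}^m(\delta_{x_i}+\delta_o).$$

*With probability at least $1/2$, there exist a set $\mathcal G\subset\mathcal X$ with $|\mathcal G|\ge|\mathcal X|/2$ and a subspace $V\subset\mathbb R^{\mathcal G}$ of zero-sum vectors, of codimension at most $(m+1)^\ell$, with the following property.*

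*Let $H,H'\ge\rho\bar u$ be finitely supported probability measures with $H'-H\in V$. Then the output laws under $J$ i.i.d. reports from $H$ and from $H'$ have total variation distance at most*

$$J\left\{(8/\sqrt n)^\ell+me^{-n\ell/4}\right\}.\tag{4}$$

The codimension bound does not depend on $|\mathcal X|$. When $b\le J^\beta$, we can make (4) tend to zero while keeping the codimension polynomial in $J$.

The proof starts from an entropy bound: against a background of $m$ random reports, the rule can only partly distinguish a typical $x$ from $o$. This alone is too weak, since we must replace up to $J$ reports. The main step converts the partial overlap into an exact convolution identity and inverts that identity by a truncated geometric series. This describes the influence of $x$, to accuracy much better than $1/J$, by polynomially many coefficients.

## 4 Related work

### 4.1 Sufficiency and reusable summaries

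The Darmois–Koopman–Pitman theorem ties finite-dimensional exact sufficiency to exponential families. Lee (2026) reaches an exponential-family conclusion for order-invariant preconditioned gradient learners. Wakayama and Banerjee (2026) show that exact reanalysis of a hierarchical model requires the log integrated likelihood up to a constant, and they construct additive approximations to it. Theorem 2.1 assumes neither exact sufficiency nor a particular form of update.

Hayashi and Tan (2018) study the code length of approximately sufficient statistics computed from a whole sample. Dexter et al. (2024) bound the space needed to approximate logistic loss on worst-case data. In our model an order-dependent rule succeeds with little memory, so the lower bound has to exploit order-invariance.

Proposition 2.2(a) uses the usual analysis of stochastic approximation (Nemirovski et al., 2009). Part (c) adapts the polynomial summaries of Huggins et al. (2017).

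### 4.2 Symmetric computation on streams

Feldman et al. (2010) study streaming computation of symmetric functions. The closest antecedents of Theorem 3.1 are the reductions of streaming algorithms to linear sketches by Ganguly (2008), Li et al. (2014) and Kallaugher and Price (2020). The last of these also separates the two models on restricted streams.

Those reductions use deletions and streams at least as long as the alphabet. Here there are no deletions, the input is i.i.d., and the alphabet is much larger than $J$. Moreover, $J$ need only exceed the memory by an arbitrarily small power. We know of no earlier reduction in this regime.

### 4.3 Proof techniques

The entropy step is the familiar superadditivity argument of information complexity (Bar-Yossef et al., 2004). Our use of parities of small subsets to escape a low-dimensional space follows the idea of Sherstov's (2011) pattern matrix method.

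## 5 Conclusion and future work

In the categorical model with $\log J\ll K\le J^{o(1)}$, exact order-invariance and a polynomial concentration rate force a deterministic rule to use nearly linear memory. No reformulation of the superposterior can avoid this cost. It remains open to determine the memory within logarithmic factors, and to decide whether multivariate normal population models with log-concave reports behave in the same way.

# Supplementary Material

## Appendix A: Proof of Theorem 3.1

### A.1 A seminorm attached to the rule

By order-invariance, the output is a function of the multiset of reports. Call two multisets of size $j\le J$ *equivalent* if they give the same output after every common completion to size $J$. Two multisets with orderings that reach the same state are equivalent, so there are at most $2^b$ classes of each size. Adding the same report to equivalent multisets of size less than $J$ preserves equivalence.

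Introduce a commuting variable $[x]$ for each report. Multisets become monomials, and finitely supported signed measures on multisets become real polynomials. In particular, the multiset of $J$ i.i.d. reports from $H$ has law $H^J$.

Let $\|P\|$ be the sum of the absolute coefficients of $P$. This norm is submultiplicative. For $P$ homogeneous of degree at most $J$, with coefficients $P_A$, define

$$N(P)=\sum_{\text{classes }c}\Big|\sum_{A\in c}P_A\Big|.$$

This is a seminorm in each degree. Multiplication by a monomial maps each class into a class. Hence, for homogeneous $P,P'$ whose degrees sum to at most $J$,

$$N(P)\le\|P\|,\qquad N(PP')\le N(P)\,\|P'\|.\tag{5}$$

The total variation distance in the theorem equals $\frac12N(H'^J-H^J)$. The hypotheses give $mn\ell+1\le J$, so all degrees used below are admissible.

Put

$$u_i=\frac{[x_i]+[o]}2,\qquad v_i=\frac{[x_i]-[o]}2,\qquad \mu=\prod_{i=1}^mu_i,$$

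and let

$$\mathcal G=\big\{x\in\mathcal X:\ N(([x]-[o])\mu)\le1\big\}.$$

### A.2 Partial overlap

**Lemma A.1.** *With probability at least $1/2$, we have $|\mathcal G|\ge|\mathcal X|/2$.*

*Proof.* Draw one more uniform report $x_{m+1}$ and independent fair signs $\omega_1,\dots,\omega_{m+1}$. For each $i$, select $x_i$ if $\omega_i=1$ and $o$ otherwise. Let $\mathsf C$ be the class of the selected multiset.

Condition on all the $x_i$. Since the signs are independent, the mutual informations satisfy

$$\sum_{i=1}^{m+1}I(\omega_i;\mathsf C)\le I(\omega;\mathsf C)\le b\log2.$$

After averaging over the $x_i$, the terms on the left are equal by symmetry. Thus $\mathbb E\,I(\omega_{m+1};\mathsf C)\le b\log2/(m+1)$.

Let $p,p'$ be the laws of $\mathsf C$ given $\omega_{m+1}=1$ and $\omega_{m+1}=-1$. Pinsker's inequality gives $I(\omega_{m+1};\mathsf C)\ge\|p-p'\|_1^2/8$. Also $\|p-p'\|_1=N(([x_{m+1}]-[o])\mu)$. Therefore

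$$\mathbb P(x_{m+1}\notin\mathcal G)\le\frac{8b\log2}{m+1}\le\frac14.$$

Apply Markov's inequality to $1-|\mathcal G|/|\mathcal X|$. ∎

### A.3 From overlap to an accurate expansion

Fix $x_1,\dots,x_m$. For $\omega\in\{\pm1\}^m$, let $X_\omega=\prod_i(u_i+\omega_iv_i)$. This is the monomial that selects $x_i$ or $o$ according to $\omega_i$. For a real function $f$ on the cube, with $\omega$ uniform, define

$$\mathcal Tf=\mathbb E[f(\omega)X_\omega]\,\mu^{n-1}.$$

Expand $f=\sum_A\hat f(A)\prod_{i\in A}\omega_i$ over subsets $A\subset\{1,\dots,m\}$. Then

$$\mathcal Tf=\sum_A\hat f(A)\prod_{i\in A}v_iu_i^{n-1}\prod_{i\notin A}u_i^n.\tag{6}$$

**Lemma A.2.** $\ \|\mathcal Tf\|^2\le\sum_A\hat f(A)^2\,n^{-|A|}$.

*Proof.* Take independent uniform sign vectors $\omega^1,\dots,\omega^n$, and put $\bar\omega_i=n^{-1}\sum_r\omega_i^r$. For each $i$,

$$\mathbb E\Big[\bar\omega_i\prod_{r=1}^n(u_i+\omega_i^rv_i)\Big]=v_iu_i^{n-1}.$$

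By independence across $i$, Equation (6) becomes

$$\mathcal Tf=\mathbb E\Big[\Big(\sum_A\hat f(A)\prod_{i\in A}\bar\omega_i\Big)X_{\omega^1}\cdots X_{\omega^n}\Big].$$

Each $X_{\omega^1}\cdots X_{\omega^n}$ is a monomial and has norm one. The products $\prod_{i\in A}\bar\omega_i$ are orthogonal, with second moments $n^{-|A|}$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

**Lemma A.3.** *There is a space $W$ of homogeneous polynomials of degree $mn\ell+1$, with $\dim W\le(m+1)^{\ell-1}$, such that each $x\in\mathcal G$ has a $P_x\in W$ satisfying*

$$N([x]\mu^{n\ell}-P_x)\le(8/\sqrt n)^\ell.$$

*Proof.* Let $W$ be spanned by the polynomials

$$[o]\prod_{i=1}^mv_i^{d_i}u_i^{n\ell-d_i},\qquad d_i\ge0,\quad\sum_id_i\le\ell-1.$$

There are $\binom{m+\ell-1}{\ell-1}\le(m+1)^{\ell-1}$ of them.

Fix $x\in\mathcal G$. Let $c(\omega)$ and $c'(\omega)$ be the classes of $[x]X_\omega$ and $[o]X_\omega$, with laws $p$ and $p'$. Their common part $p_*=\min(p,p')$ has mass $\alpha=1-\frac12\|p-p'\|_1\ge1/2$. Define

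$$f(\omega)=\frac{p_*(c(\omega))}{\alpha\,p(c(\omega))},\qquad g(\omega)=\frac{p_*(c'(\omega))}{\alpha\,p'(c'(\omega))}.$$

Both functions have mean one and take values in $[0,2]$. Both $[x]\mathbb E[fX_\omega]$ and $[o]\mathbb E[gX_\omega]$ induce the law $p_*/\alpha$ on classes.

Put $U=\mu^n$, $Y=\mathcal T(1-f)$ and $B=\mathcal Tg$. Multiplying by $\mu^{n-1}$ and using (5), we obtain

$$N\big([x](U-Y)-[o]B\big)=0.$$

Multiplying again, now by $\sum_{j=0}^{\ell-1}Y^jU^{\ell-1-j}$, gives

$$N\Big([x]U^\ell-[x]Y^\ell-[o]\sum_{j=0}^{\ell-1}BY^jU^{\ell-1-j}\Big)=0.\tag{7}$$

Since $1-f$ has mean zero and $|1-f|\le1$, Lemma A.2 yields $\|Y^\ell\|\le n^{-\ell/2}$.

Split each of $U,Y,B$ into *levels* according to the value of $|A|$ in (6). By Lemma A.2, the part of level $r$ has norm at most $n^{-r/2}$. For $r\ge1$ this uses $|f-1|\le1$ and $|g-1|\le1$.

Each product $BY^jU^{\ell-1-j}$ has $\ell$ factors. Expand it by levels. The terms of total level less than $\ell$ lie in $W$ after multiplication by $[o]$. Since $n\ge16$, the remaining terms have total norm at most

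$$\sum_{r\ge\ell}\binom{r+\ell-1}{\ell-1}n^{-r/2}\le2^{\ell-1}\sum_{r\ge\ell}(2/\sqrt n)^r\le(4/\sqrt n)^\ell.$$

Let $P_x$ be $[o]$ times the sum of the retained terms over $j$. By (7),

$$N([x]U^\ell-P_x)\le(\ell+1)(4/\sqrt n)^\ell\le(8/\sqrt n)^\ell.\qquad∎$$

### A.4 Replacing all the reports

Define

$$V=\Big\{z\in\mathbb R^{\mathcal G}:\ \sum_xz_x=0,\ \ \sum_xz_xP_x=0\Big\}.$$

Its codimension is at most $1+\dim W\le(m+1)^\ell$. Let $H,H'$ be as in the theorem. Since $\|H'-H\|\le2$, Lemma A.3 gives

$$N\big((H'-H)\mu^{n\ell}\big)\le2(8/\sqrt n)^\ell.\tag{8}$$

Both $H$ and $H'$ are mixtures in which each $u_i$ is a labelled component of weight $\rho/m$. In $J-1$ independent draws, each from either law, the count of label $i$ is binomial with mean at least $2n\ell$. By Chernoff's bound, it is smaller than $n\ell$ with probability at most $e^{-n\ell/4}$. Expanding over the labels, for $0\le j\le J-1$,

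$$H'^jH^{J-1-j}=\mu^{n\ell}A_j+A_j',\qquad\|A_j\|\le1,\quad\|A_j'\|\le me^{-n\ell/4}.$$

Substitute this in

$$H'^J-H^J=\sum_{j=0}^{J-1}(H'-H)H'^jH^{J-1-j}.$$

By (5) and (8), $\frac12N(H'^J-H^J)$ is at most (4). Together with Lemma A.1, this proves Theorem 3.1. ∎

## Appendix B: Proof of Theorem 2.1

### B.1 Parameters and reports

Throughout, $J$ and $\zeta=K/\log J$ are sufficiently large in terms of $\beta$. Set

$$\rho=\tfrac1{100},\qquad m=\lceil32J^\beta\log J\rceil,\qquad n=\lceil64J^{(1-\beta)/2}\rceil,$$

$$\ell=\lceil12/(1-\beta)\rceil,\qquad k=\lceil2(\ell+2)\Lambda\rceil.$$

Then $mn\ell=o(J)$ and $(8/\sqrt n)^\ell\le J^{-3}$. So Theorem 3.1 applies, the bound (4) is at most $1/J$, and the codimension is at most $J^\ell$.

We have $\Lambda\ge1$ and $2\le k\le\log J<K$. Taking $\sqrt\zeta\ge28^2$, we get

$$\binom Kk\ge\zeta^k\ge28^{2k}\zeta^{k/2}\ge28^{2k}J^{\ell+2}.\tag{9}$$

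Let $\mathcal X$ consist of the uniform distributions $\pi_S$ on the $k$-element subsets $S\subset\{1,\dots,K\}$. We identify $\pi_S$ with $S$. Let $o$ be uniform on all $K$ categories.

A given category belongs to a binomial number of the sets $x_1,\dots,x_m$, with mean $mk/K\ge32\log J$. The probability that some category belongs to more than $2mk/K$ of them is at most $Ke^{-mk/(3K)}<1/2$. We may therefore fix $x_1,\dots,x_m$ so that the conclusion of Theorem 3.1 holds and

$$\int\pi_\theta\,\bar u(d\pi)\le\frac2K\quad\text{for every }\theta.\tag{10}$$

Write $M=|\mathcal G|\ge\frac12\binom Kk$.

### B.2 A blind direction that changes the refined posteriors

Let $\tau=1/10$. For $w\in\{\pm1\}^K$, define $\psi(w)\in\mathcal P$ by $\psi_\theta(w)\propto1+\tau w_\theta$. Its coordinates lie in $[9/(11K),\,11/(9K)]$. With $\bar w_S=k^{-1}\sum_{\theta\in S}w_\theta$, put

$$r_w(S)=\big\langle\pi_S^{\psi(w)},w\big\rangle=\frac{\bar w_S+\tau}{1+\tau\bar w_S}=\frac1\tau-\frac{1-\tau^2}{\tau(1+\tau\bar w_S)},$$

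$$\chi_w(S)=(-1)^{k+1}\prod_{\theta\in S}w_\theta.$$

Regard both as vectors in $\mathbb R^{\mathcal G}$, and note that $|r_w(S)|\le1$.

Let $w$ be uniform. Using $1/t=\int_0^\infty e^{-st}\,ds$, then $\sinh t\ge t$, and finally $k!\ge(k/e)^k$, we find

$$\mathbb E[\chi_w(S)r_w(S)]=\frac{1-\tau^2}\tau\int_0^\infty e^{-s}\sinh^k(\tau s/k)\,ds\ \ge\ 9\,\frac{\tau^kk!}{k^k}\ \ge\ 9\cdot28^{-k}.$$

Let $y_w$ be the orthogonal projection of $\chi_w$ onto $V^\perp$. Distinct parities are orthonormal, so $\mathbb E\|y_w\|_2^2=\dim V^\perp\le J^\ell$. By (9) and $K\le J$,

$$\frac KM\,\mathbb E\|y_w\|_1\le K\sqrt{J^\ell/M}\le2\cdot28^{-k}.$$

Hence some $w$ satisfies

$$\frac1M\langle\chi_w,r_w\rangle-\frac KM\|y_w\|_1\ge7\cdot28^{-k}.$$

Fix this $w$, and write $\psi=\psi(w)$ and $z=(\chi_w-y_w)/M\in V$. The first term above is at most one, so $\|y_w\|_1/M\le1/K$. Also $\sum_{S\in\mathcal G}(\pi_S)_\theta\le\binom Kk/K\le2M/K$. It follows that

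$$\langle z,r_w\rangle\ge7\cdot28^{-k},\qquad\sum_{S\in\mathcal G}|z_S|\,(\pi_S)_\theta\le\frac3K\quad\text{for every }\theta.\tag{11}$$

### B.3 Two correctly specified designs

View the positive and negative parts $z^+,z^-$ as measures on reports. Set

$$h=\rho(\bar u+z^-),\qquad h'=\rho(\bar u+z^+).$$

These measures have equal mass because $z$ sums to zero. For $\varphi\in\Phi$ we have $\pi_\theta^\varphi\le4\pi_\theta$. Thus (10) and (11) give

$$\int\pi_\theta^\varphi\,h(d\pi)\le\frac1{5K},\qquad\int\pi_\theta^\varphi\,h'(d\pi)\le\frac1{5K}.\tag{12}$$

Put $a=\psi-\int\pi^\psi\,h(d\pi)$, so that $0.6/K\le a_\theta\le1.3/K$. Define the probability measures

$$H=h+\sum_\theta a_\theta\delta_{e_\theta},\qquad H'=h'+\sum_\theta a_\theta\delta_{e_\theta}.$$

By construction, $H$ satisfies (3) at $\psi$. For $H'$, consider the continuous map

$$\Gamma(\varphi)=\int\pi^\varphi\,H'(d\pi)=a+\int\pi^\varphi\,h'(d\pi).$$

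By (12), it maps the compact convex set $\Phi$ into itself. Brouwer's theorem gives a fixed point $\psi'$, and $H'$ satisfies (3) there.

Thus $H=H_{\psi,\kappa}$ and $H'=H_{\psi',\kappa'}$ for finitely supported designs $\kappa,\kappa'$. Both $\psi_\theta$ and $\psi'_\theta$ are at most $a_\theta+1/(5K)\le4a_\theta/3$, so both designs are informative.

Since $H,H'\ge\rho\bar u$ and $H'-H=\rho z\in V$, Theorem 3.1 gives assertion 2.

### B.4 Separation of the overall effects

Nonzero nonnegative vectors $s,t$ satisfy

$$\Big\|\frac{s}{\|s\|_1}-\frac{t}{\|t\|_1}\Big\|_1\le\frac{2\|s-t\|_1}{\|t\|_1}.$$

Together with (2), this yields

$$\|\Gamma(\psi)-\Gamma(\psi')\|_1\le\int\frac{2\sum_\theta\pi_\theta|\psi_\theta-\psi'_\theta|}{\langle\pi,\psi'\rangle}\,K\langle\pi,\psi'\rangle\,\kappa'(d\pi)=2\|\psi-\psi'\|_1.$$

As $\Gamma(\psi')=\psi'$, we get $\|\Gamma(\psi)-\psi\|_1\le3\|\psi-\psi'\|_1$. On the other hand, $\Gamma(\psi)-\psi=\rho\sum_Sz_S\pi_S^\psi$, whose inner product with $w$ is $\rho\langle z,r_w\rangle$. By (11),

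$$\|\psi-\psi'\|_1\ge\frac7{300}\,28^{-k}.$$

Since $k\le(2\ell+5)\Lambda$ and $\Lambda\ge1$, assertion 1 holds for a suitable $C_\beta$.

The closed balls of radius $e^{-C_\beta\Lambda}$ around $\psi$ and $\psi'$ are disjoint. By assertion 2, their expected $\widehat Q$-masses under the respective true laws sum to at most $1+1/J<4/3$. They cannot both be at least $2/3$. ∎

## Appendix C: Proof of Proposition 2.2

Write $L(\varphi;\pi)=\log\langle\pi,\varphi\rangle$. On $\Phi$ this function is concave, and its gradient has Euclidean norm at most $2K$. By (2), $\mathbb E\nabla L(\varphi_0;\pi_j)$ is the all-ones vector $\mathbf 1$, which is orthogonal to differences of points of $\Phi$.

Each report $e_\theta$ has probability at least $1/(4K)$, and $\varphi_\theta^{-2}\ge K^2/4$ on $\Phi$. Therefore $\mathbb EL(\cdot\,;\pi_j)$ is $K/16$-strongly concave.

### C.1 The order-dependent rule

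Take as states a Euclidean $J^{-2}$-net of $\Phi$ with at most $(3J^2)^K$ points. At step $j$, add $16\nabla L(s_{j-1};\pi_j)/(Kj)$ to the state, project onto $\Phi$, and round to the net. The errors $E_j=\mathbb E\|s_j-\varphi_0\|_2^2$ satisfy

$$E_j\le\Big(1-\frac2j\Big)E_{j-1}+\frac{1024}{j^2}+\frac4{J^2}.$$

Induction from $j=2$ gives $E_j\le1028/j$. Output the point mass at $s_J$. Markov's inequality and $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$ prove (a).

### C.2 The order-invariant rules

Let $\bar L=J^{-1}\sum_jL(\cdot\,;\pi_j)$. Suppose the state determines a continuous function within $\eta$ of $\bar L$ uniformly on $\Phi$. Output the point mass at a maximizer $\hat\varphi$ of that function.

Except with probability $Ke^{-J/(32K)}$, every $e_\theta$ is reported at least $J/(8K)$ times. In that case $\bar L$ is $K/32$-strongly concave. With $\xi=\nabla\bar L(\varphi_0)-\mathbf 1$, we then have

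$$-2\eta\le\bar L(\hat\varphi)-\bar L(\varphi_0)\le\|\xi\|_2\,\|\hat\varphi-\varphi_0\|_2-\frac K{64}\|\hat\varphi-\varphi_0\|_2^2.$$

Since $\mathbb E\|\xi\|_2^2\le4K^2/J$, the rule concentrates at radius $C(\sqrt{K/J}+\sqrt\eta)$.

For (b), round every coordinate of every report up to a multiple of $1/(JK)$, and store the resulting multiset. This gives $\eta\le2/J$ within the stated memory.

For (c), put $t_\theta=4K\varphi_\theta/5-1\in[-3/5,3/5]$. Then

$$L(\varphi;\pi)=\log\frac5{4K}+\log(1+\langle\pi,t\rangle).$$

Truncating the last logarithm at degree $k$ costs at most $2(3/5)^k$. The truncation is the expectation of

$$\sum_{r=1}^k\frac{(-1)^{r+1}}r\,t_{Z_1}\cdots t_{Z_r}$$

over i.i.d. draws $Z_1,\dots,Z_k$ from $\pi$. This random variable is bounded in absolute value by $\log(5/2)<1$. The truncation is therefore a linear combination of the $D$ multinomial probabilities of $k$ draws from $\pi$, with coefficients in $[-1,1]$ that depend only on $\varphi$.

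Round those probabilities down to multiples of $1/(JD)$ and store their $D$ running sums. The state is order-invariant, each sum takes at most $J^2D+1$ values, and $\eta\le2(3/5)^k+1/J$. ∎
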